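\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\rasp}{\textsc{Rasp}}
\newcommand{\full}{\textsc{Rasp-Full}}
\newcommand{\fast}{\textsc{Fast}}
\newcommand{\sweep}{\textsc{Sweep}}
\newcommand{\scan}{\textsc{Scan}}
\newcommand{\clear}{\textsc{Clear}}
\newcommand{\reduce}{\textsc{Reduce}}
\newcommand{\estimate}{\textsc{Estimate}}

\title{The \textsc{Rasp} Algorithm for Submodular Maximization:\\ Optimal Adaptivity with Linearly Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present the Reweighted Adaptive Sequencing Procedure (\rasp), a parallel $(1-1/e-\varepsilon)$-approximation algorithm for monotone submodular maximization with a cardinality constraint. It makes $\O(n)$ queries, with a constant that does not depend on $\varepsilon$, and it runs in $\O\big(\frac{\log n}{\sqrt{\varepsilon}\log\log n}\big)$ adaptive rounds whenever $\varepsilon\ge 1/\log n$. For fixed $\varepsilon$, a single algorithm therefore matches both the $\Omega(\log n/\log\log n)$ lower bound on rounds and the $\Omega(n)$ lower bound on queries. For arbitrary $\varepsilon$ the number of rounds is $\O(\varepsilon^{-1/2}\log n+\varepsilon^{-1}\log\varepsilon^{-1})$. This improves both complexity bounds of the \fast\ algorithm of Breuer, Balkanski and Singer, and both bounds of its successor by Chen, Dey and Kuhnle, which uses $\O(\varepsilon^{-2}\log(n/\varepsilon))$ rounds and $\O(\varepsilon^{-2}n)$ expected queries.
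\end{abstract}

\section{Introduction}
This paper is about the time and the work needed to maximize a submodular function in parallel. We have a value oracle for a nonnegative monotone submodular function $f$ on a ground set $N$ of $n$ elements, and we look for a set of at most $k$ elements of large value. Greedy selection gives a $1-1/e$ approximation~\cite{NWF78}, and no better constant is possible with polynomially many queries~\cite{NW78}.

Among \emph{serial} algorithms, decreasing thresholds~\cite{BV14} lead to a deterministic $1-1/e-\varepsilon$ approximation with $\O(n/\varepsilon)$ queries~\cite{K21,LFKK22}. Subsampling gives this ratio in expectation with $\O(n\log\varepsilon^{-1})$ queries~\cite{MBKVK15,BFS15}. These algorithms choose one element at a time.

\emph{Parallel} time is measured by adaptivity, the number of rounds used when each query may depend only on answers from earlier rounds. Balkanski and Singer~\cite{BS18} introduced this measure. They obtained a constant ratio in $\O(\log n)$ rounds, and proved that $\Omega(\log n/\log\log n)$ rounds are necessary with polynomially many queries. The ratio $1-1/e-\varepsilon$ was then reached in $\O(\varepsilon^{-2}\log n)$ rounds~\cite{BRS19,EN19,CQ19,FMZ19}.

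\subsection{From nearly optimal to optimal}
A parallel algorithm should save time without doing more work than a serial one. Fahrbach, Mirrokni and Zadimoghaddam~\cite{FMZ19} combined logarithmic adaptivity with $\O(n)$ expected queries for fixed $\varepsilon$. The \fast\ algorithm of Breuer, Balkanski and Singer~\cite{BBS20} reduced the dependence on $\varepsilon$. With $\ell=\log(\varepsilon^{-1}\log k)$, their main theorem gives $\O(\varepsilon^{-2}\ell^2\log n)$ rounds and a query bound with leading term $\O(\varepsilon^{-2}\ell n)$. It has success probability $1-\delta$ and assumes $k=\Omega(\varepsilon^{-2}\log(\ell/\delta))$. The strongest later guarantee we know in the literature is that of \textsc{LS+PGB}, by Chen, Dey and Kuhnle~\cite{CDK21}, which removes the factors $\ell$ and the assumption on $k$. It still exceeds the round lower bound by a factor $\log\log n$, and it pays a factor $\varepsilon^{-2}$ in both rounds and queries.

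\subsection{Our contribution}
We show that the round lower bound can be met with a constant number of queries per element. The table gives the comparison for $\varepsilon\ge1/\log n$, up to constants.

\begin{center}
\begin{tabular}{lll}
 & \emph{rounds} & \emph{queries (leading term)}\\[2pt]
\fast~\cite{BBS20} & $\varepsilon^{-2}\ell^2\log n$ & $\varepsilon^{-2}\ell n$\\
\textsc{LS+PGB}~\cite{CDK21} & $\varepsilon^{-2}\log n$ & $\varepsilon^{-2}n$\\
\rasp & $\varepsilon^{-1/2}\log n/\log\log n$ & $n$
\end{tabular}
\end{center}

Our bounds on rounds and queries hold in every execution. The approximation holds in expectation for every $k$. It holds with probability $1-\delta$ when $k=\Omega(\varepsilon^{-1}\log(2/(\varepsilon\delta)))$, which up to a constant is a weaker assumption than that of \fast.

For fixed $\varepsilon$ and in the worst case over $k$, neither bound can be improved. For rounds this is~\cite{BS18}. For queries, every constant-factor approximation needs $\Omega(n)$ when $k$ is constant~\cite{K21,LFKK22}, and $\tilde\Omega(n)$ for all $k=o(n)$~\cite{PR25}. We do not prove that the dependence of the adaptivity on $\varepsilon$ is optimal. Our constants are large, so the improvement is asymptotic and we make no claim about running time in practice.

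\subsection{Paper organization}
Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:alg} gives the algorithm and states its guarantees. Appendix~\ref{app:comp} has a fuller comparison, and the proofs are in Appendices~\ref{app:vanilla} and~\ref{app:main}.

\section{\rasp\ Overview}\label{sec:overview}
The algorithm works in $\O(1/\varepsilon)$ phases. A phase has a threshold $\tau$ and adds at most $b=\Theta(\varepsilon k)$ elements to the solution $S$. Its basic operation is the preprocessing step of \fast, a form of adaptive sequencing~\cite{BRS19b}: query all prefixes of a random sequence, and keep the entries that contribute at least $\tau$. The whole sequence, together with $S$, then serves as a \emph{test set}. An element \emph{survives} a test set if it contributes at least $\tau$ to it.

\paragraph{Reweighting vs.\ discarding.}
\fast\ and \textsc{LS+PGB} discard an element for the current threshold as soon as it fails a test. Their test sets become part of the solution, so they must consist mostly of good elements, and a round is only guaranteed to remove a small fraction of the elements. We instead sample each test set according to weights, and multiply the weights of its survivors by a large factor $B$. This is Clarkson's reweighting method~\cite{C95}. Assadi, Karpov and Zhang~\cite{AKZ19} used it with a large multiplier and implicit weights for linear programming. Two facts make it effective here.
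\begin{itemize}
\item \textbf{Errors are averaged.} Ignoring the elements that fail half of the tests costs only twice the error of one test, however many tests there are. The other elements gain weight so quickly that about $\log n/\log B$ tests isolate them. We can take $B$ proportional to the number of tests, which saves the factor $\log\log n$.
\item \textbf{Weights are carried between phases.} A phase can run far fewer tests if it passes its progress on. We allow each element to be overlooked in $\O(\varepsilon^{-1/2})$ phases. The threshold falls slowly, so the resulting loss is $\O(\varepsilon^2)$ times the \emph{square} of this number.
\end{itemize}

\paragraph{Keeping the query complexity linear.}
We cannot afford to compute all weights, or even to look at every element once per phase.
\begin{itemize}
\item \textbf{Capped weights.} We cap the weights at a level where rejection sampling is cheap. The few elements that reach the cap form a \emph{pool}.
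\item \textbf{Cheap access to the pool.} One more test set, built from windows of doubling length, rejects almost every element with a single query. Only its survivors have their weights computed. This step is related to sample-and-prune~\cite{KMVV13} and to the growing prefixes of~\cite{BFS12}.
\item \textbf{A threshold that moves both ways.} A phase inspects only $\O(\varepsilon n)$ random elements, in the spirit of~\cite{MBKVK15}, so it may lower the threshold by mistake. We raise the threshold whenever a phase fills its quota, as in the up-and-down method of Dixon and Mood~\cite{DM48}. While the threshold is too low, sampled elements exceed it by enough to pay for the mistake.
\end{itemize}
As in~\cite{FMZ19,CDK21}, we begin by estimating the optimal value $\OPT$ within a constant factor.

\section{The Algorithm}\label{sec:alg}
Write $f_A(X)=f(A\cup X)-f(A)$ and $L=\ln(en/k)$. Without loss of generality, $f(\emptyset)=0$ and $f(N)>0$. All parameters derive from an integer $1\le b\le k/100$, which in the main theorem is $b=\lfloor10^{-6}\varepsilon k\rfloor$. Let $h=\lceil k/b\rceil$, and let $t$ be the least integer such that
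\[
t\ge\max\{4e^8,\ln 3h\}\qquad\text{and}\qquad t\ln(t/4)\ge4L/\sqrt h .
\]
Set
\[
B=\frac t4,\quad \Gamma=B^{t/4},\quad r=(3ht)^2,\quad H=\frac{n}{kr^4},\quad
\beta=\min\big\{r,\big\lceil\sqrt{n/k}\,\big\rceil\big\},\quad m=\Big\lceil\frac{24bn}{k}\Big\rceil .
\]

\paragraph{Runs.}
The computation is divided into \emph{runs}. A run has a threshold $\tau$, a list $S$ and a quota $c$. To \emph{accept} an element is to append it to $S$, and $|S|$ counts repetitions. A run stops at the moment it has accepted $c$ elements, and is then called \emph{full}. A run that ends otherwise is \emph{short}. Within a run, $V(T)=\{a\in N:f_T(a)\ge\tau\}$ is the set of survivors of $T$. It shrinks as $T$ grows. Each of the following operations works on a copy of its argument $T$ and returns the enlarged copy.
\begin{itemize}
\item $\sweep(T,X)$ goes through the list $X$ in order. It accepts an entry if the entry is in $V(T)$, and then adds the entry to $T$ in either case. Only $T$ and its unions with prefixes of $X$ are queried, so this takes one round.
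\item $\scan(T,X)$ cuts $X$ into consecutive \emph{windows} of lengths $b,2b,4b,\dots$, the last possibly shorter. For each window in turn, it finds the list $X'$ of entries in $V(T)$, called \emph{candidates}, and sets $T\leftarrow\sweep(T,X')$.
\item $\clear(T,Q)$ scans $|Q|$ independent uniform draws from the set $Q$, and then processes one more window consisting of all of $Q$.
\end{itemize}
A scan uses $\O(\log(2+|X|/b))$ rounds and $\O(|X|)$ queries. The same holds for \clear\ with $|Q|$ in place of $|X|$. If \clear\ completes and $\tau>0$, then $Q\cap V(T)=\emptyset$ afterwards.

\paragraph{Reweighting.}
\reduce\ also executes inside a run. It works on a copy of the weights $w$.

\begin{algorithm}[H]
\caption{$\reduce(w,g)$}
\begin{algorithmic}
\STATE \textbf{input} weights $w:N\to[1,\infty)$, and $g\in\{1,h\}$ such that the quota is at most $gb$
\IF{$H>1$}
\FOR{$j=1,\dots,gt$}
\STATE $X\leftarrow b$ independent draws with probabilities proportional to $\min\{w(a),H\}$
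\STATE $G_j\leftarrow\sweep(S,X)$
\STATE multiply $w(a)$ by $B$ for all $a\in V(G_j)$
\ENDFOR
\ENDIF
\STATE $T\leftarrow\scan(S,\ gb\beta\text{ independent uniform draws from }N)$
\STATE $P\leftarrow\{a:w(a)\ge H\}$, \quad $Q\leftarrow P\cap V(T)$
\STATE $E\leftarrow\{a\notin P: a\in V(G_j)\text{ for more than half of the indices }j\}$
\STATE \textbf{return} $(T,Q,E)$
\end{algorithmic}
\end{algorithm}

If $H\le1$, then $P=N$, $E=\emptyset$, and no weight is ever evaluated. If $H>1$, the weights and the sets $P,Q,E$ are kept \emph{implicitly}. We store the test sets $G_j$ with their values and thresholds. The weight of $a$ is determined by which stored sets it survives. At most $3ht\le r$ stored sets are ever relevant, so evaluating a weight takes one round and at most $r$ queries. To sample $X$, draw a batch of $\lceil4brH\rceil$ uniform elements, evaluate their weights, and keep each with probability $\min\{w(a),H\}/H$. Repeat until $b$ elements have been kept, and use the first $b$. To decide whether $a\in Q$, first test $a\in V(T)$, and evaluate the weight only if $a$ passes.

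\paragraph{The main loop and its initialization.}
Each run in \rasp\ is called a \emph{phase}.

\begin{algorithm}[H]
\caption{$\rasp(S_0,M)$: the Reweighted Adaptive Sequencing Procedure}
\begin{algorithmic}
\STATE $S\leftarrow S_0$, \ $\tau\leftarrow M$, \ $w\leftarrow\mathbf 1$
\WHILE{$|S|<k$}
\STATE in a run with threshold $\tau$, list $S$ and quota $\min\{b,k-|S|\}$:
\STATE \quad $(T,Q,E)\leftarrow\reduce(w,1)$
\STATE \quad make $m$ independent uniform draws from $N$, and let $X$ list those in $Q$, in order
\STATE \quad $T\leftarrow\scan(T,X)$
\STATE \textbf{if} the run was full \textbf{then} $\tau\leftarrow\min\{M,\tau+M/h\}$
\STATE \textbf{else} $\tau\leftarrow\tau-M/h$, and multiply $w(a)$ by $\Gamma$ for all $a\in E$
\ENDWHILE
\STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\estimate}
\begin{algorithmic}
\STATE $u_0\leftarrow\max\{\max_af(a),\,kf(N)/n\}$
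\STATE $U\leftarrow\{2^iu_0:0\le i\le\lceil\log_2\min\{k,n/k\}\rceil+1\}$
\STATE \textbf{for} $u\in U$ in parallel: call $\reduce(\mathbf 1,h)$ in a run with threshold $u/k$, empty list, quota $k$
\STATE $u_1\leftarrow$ the least $u$ whose run is short; let $(T,Q,E)$ be its output, and list $Q$
\STATE \textbf{for} $u\in U$ in parallel: call $\clear(\emptyset,Q)$ in a new run with threshold $u/k$, empty list, quota $k$
\STATE $u_2\leftarrow$ the least $u$ whose new run is short; let $T'$ be its output
\STATE \textbf{return} $f(T\cup T')+2\max\{u_1,u_2\}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\full}
\begin{algorithmic}
\STATE $v\leftarrow\estimate$, \ $M\leftarrow20v/k$
\STATE in a run with threshold $M$, empty list and quota $k$:
\STATE \quad $(T,Q,E)\leftarrow\reduce(\mathbf 1,h)$, \ list $Q$, \ $S_0\leftarrow\clear(T,Q)$
\STATE \textbf{return} $\rasp(S_0,M)$
\end{algorithmic}
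\end{algorithm}

The set $S_0$ takes care of very valuable elements, which sampling alone could miss. The algorithm gives up and returns $\emptyset$ if $|S_0|>k$, or if it is about to exceed the bounds of Lemmas~\ref{lem:rounds} and~\ref{lem:queries}.

\subsection{Analysis}
All hidden constants in this paper are absolute.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that the following holds for all $\varepsilon,\delta\in(0,1)$ and all $k\ge C\varepsilon^{-1}\ln(2/(\varepsilon\delta))$. With $b=\lfloor10^{-6}\varepsilon k\rfloor$, \full\ makes $\O(n)$ queries in
\[
\O\left(\frac{L}{\sqrt\varepsilon\,\log(2+\sqrt\varepsilon L)}+\frac1\varepsilon\log\frac2\varepsilon\right)
\]
adaptive rounds, where $L=\ln(en/k)$. It returns a set of at most $k$ elements whose value is at least $(1-1/e-\varepsilon)\OPT$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:all}
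For all $1\le k\le n$ and $\varepsilon\in(0,1)$, there is an algorithm with the same bounds on queries and rounds whose solution has expected value at least $(1-1/e-\varepsilon)\OPT$.
\end{theorem}

The round bound increases with $L$. For $\varepsilon\ge1/\log n$ it is $\O(\varepsilon^{-1/2}\log n/\log\log n)$.

The proofs are in the appendix. Lemma~\ref{lem:walk} bounds the loss against greedy by the \emph{deficits} of the short phases, which measure how much too low their thresholds were, minus the \emph{surplus} collected above the thresholds. Lemma~\ref{lem:deficit} shows that the surplus pays for the deficits. Its proof splits the optimal elements into three groups in each phase. Those in $P$ generate surplus, those outside $P\cup E$ are handled by averaging (Lemma~\ref{lem:average}), and those in $E$ are charged to earlier phases (Lemma~\ref{lem:square}). The complexity bounds follow from the sizes of $P$ and $V(T)$ (Lemma~\ref{lem:sizes}).

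\appendix
\section*{Appendix}

\section{Queries and Rounds in Previous Work}\label{app:comp}
The table lists bounds for the ratio $1-1/e-\varepsilon$, up to constants. The rows for \cite{EN19,CQ19,FMZ19} follow the summary in~\cite{CDK21}, and some earlier bounds hold only in expectation.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
 & \emph{Query complexity} & \emph{Adaptivity}\\
\cite{MBKVK15} & $n\log\varepsilon^{-1}$ & $k$\\
\cite{EN19} & $n\,\mathrm{poly}(\log n,\varepsilon^{-1})$ & $\varepsilon^{-2}\log n$\\
\cite{CQ19} & $\varepsilon^{-4}n\log n$ & $\varepsilon^{-2}\log n$\\
\cite{FMZ19} & $\varepsilon^{-3}n\log\varepsilon^{-1}$ & $\varepsilon^{-2}\log n$\\
\fast~\cite{BBS20} & $\varepsilon^{-2}\ell n+\varepsilon^{-4}\ell^2\log n\log\frac{\ell\log n}{\delta\varepsilon^2}$ & $\varepsilon^{-2}\ell^2\log n$\\
\textsc{LS+PGB}~\cite{CDK21} & $\varepsilon^{-2}n$ & $\varepsilon^{-2}\log(n/\varepsilon)$\\
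\rasp & $n$ & $\frac{L}{\sqrt\varepsilon\log(2+\sqrt\varepsilon L)}+\frac1\varepsilon\log\frac2\varepsilon$
\end{tabular}
\end{center}

The guarantee of~\cite{CDK21} holds with high probability for all $k$, whereas ours is in expectation for small $k$. That paper also obtains a smaller constant ratio in $\O(\log(n/k))$ rounds. Some polynomial dependence of the adaptivity on $1/\varepsilon$ is necessary~\cite{LLV20}.

\section{The Vanilla Threshold Walk}\label{app:vanilla}
We first study the threshold rule by itself. Its analysis is used in the main theorem, and its simplest instance handles small $k$ in Theorem~\ref{thm:all}.

\subsection{Description of the walk}
Let $M\ge\OPT/k$ be an integer multiple of a step $\Delta>0$. A \emph{threshold walk} starts with $\tau=M$ and a set $S=S_0$ of size at most $k$. While $|S|<k$ it executes a phase, which appends at most $\min\{b,k-|S|\}$ elements to $S$, each increasing $f(S)$ by at least $\tau$. The phase is full if it reaches this quota, and short otherwise. A phase with $\tau=0$ must be full. After a full phase $\tau\leftarrow\min\{M,\tau+\Delta\}$, and after a short phase $\tau\leftarrow\tau-\Delta$.

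\rasp\ is a threshold walk with $\Delta=M/h$. Indeed, an accepted element contributes at least $\tau$ to a superset of $S$, and at $\tau=0$ \reduce\ accepts every draw until the quota is reached.

The \emph{vanilla} walk has $S_0=\emptyset$ and $b=1$. Each phase queries $\lceil6n/k\rceil$ independent uniform elements in one round, and appends the first one with $f_S(a)\ge\tau$, if there is one.

\subsection{Analysis of the walk}
\subsubsection{The number of phases}
\begin{lemma}\label{lem:phases}
A threshold walk has at most $\lceil k/b\rceil$ full phases and at most $M/\Delta+\lceil k/b\rceil$ short phases. In particular, \rasp\ has at most $h$ full and $2h$ short phases.
\end{lemma}
\begin{proof}
Every full phase except possibly the last appends $b$ elements. The threshold never becomes negative, so the number of downward steps exceeds the number of upward steps by at most $M/\Delta$.
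\end{proof}

\subsubsection{The approximation guarantee}
Let $\tau_i$ be the threshold of phase $i$, let $S_i$ be the solution at its end, and let $I$ be the set of short phases. The \emph{deficit} of $i\in I$ is
\[
D_i=\big(\OPT-f(S_i)-k\tau_i\big)_+,\qquad\text{where }x_+=\max\{x,0\}.
\]
The \emph{surplus} of an appended element is its contribution to $S$ minus the current threshold. Let $\sigma\ge0$ be the total surplus.

\begin{lemma}\label{lem:walk}
The output $S$ of a threshold walk satisfies
\[
\OPT-f(S)\le\Big(1-\frac1k\Big)^{k-|S_0|}\big(\OPT-f(S_0)\big)+k\Delta+\frac{b-1}{k}\OPT+\frac{2b}{k}\sum_{i\in I}D_i-\frac\sigma e .
\]
\end{lemma}
\begin{proof}
Let $\gamma_j$ be $\OPT$ minus the value of the first $j$ entries of $S$. If entry $j$ is appended in phase $i$ with surplus $\sigma_j$, then
\[
\gamma_j=\gamma_{j-1}-\tau_i-\sigma_j\le(1-1/k)\gamma_{j-1}+d_j/k-\sigma_j,\qquad d_j:=(\gamma_{j-1}-k\tau_i)_+ .
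\]
Unroll this recurrence. All factors $(1-1/k)^{k-j}$ with $1\le j\le k$ lie in $[1/e,1]$, so it suffices to show that $\sum_jd_j\le2b\sum_{i\in I}D_i+k^2\Delta+(b-1)\OPT$.

A short phase $i$ appends at most $b-1$ entries, each with $d_j\le D_i+f(S_i)-f(S_{i-1})$. Short phases therefore contribute at most $(b-1)(\sum_{i\in I}D_i+\OPT)$.

A full phase with $\tau_i=M$ has $d_j=0$. Any other full phase $i$ moves the threshold from $\tau_i$ up to $\tau_i+\Delta$. Moves between these two values alternate in direction, and the first is downward. Match $i$ with the short phase $i'$ that made the preceding downward move. This matching is injective. Since $i'<i$, each entry of phase $i$ has $d_j\le D_{i'}+k\Delta$. Full phases therefore contribute at most $b\sum_{i\in I}D_i+k^2\Delta$.
\end{proof}

\begin{lemma}\label{lem:vanilla}
The vanilla walk satisfies $\E[\OPT-f(S)]\le(1-1/k)^k\OPT+k\Delta$.
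\end{lemma}
\begin{proof}
Reveal the draws of each phase one at a time, up to the one that is appended. By monotonicity and submodularity, a draw has conditional expected surplus
\[
\frac1n\sum_{a\in N}(f_S(a)-\tau)_+\ge\frac1n\big(\OPT-f(S)-k\tau\big)_+ .
\]
A short phase reveals at least $6n/k$ draws and leaves $S$ unchanged. Hence $\E[\sigma]\ge\frac6k\E\sum_{i\in I}D_i$. Now apply Lemma~\ref{lem:walk}, using $6/e>2$.
\end{proof}

\section{Analysis of the Main Algorithm}\label{app:main}
We analyze the algorithm without its cutoffs on rounds and queries, and show that it stays below them with high probability. All lemmas hold for any integer $1\le b\le k/100$. The definitions of the parameters give $hb\le2k$, $\Gamma\ge e^{2t}$ and $r\ge L$, and so
\begin{equation}\label{eq:par}
\Gamma\ge3he^t,\qquad \Gamma^{\sqrt h}\ge e^L\ge H,\qquad \log r=\O(t),\qquad |U|=\O(L)=\O(\beta),\qquad k\beta^2=\O(n).
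\end{equation}
If $H>1$, then also $\beta=r\le n/k$.

\subsection{Sampling}
We use the following standard martingale form of the Chernoff bound.

\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_p\in[0,1]$ be adapted to a filtration, and let $\mu$ be the sum of their conditional means given the past. For $z>0$, each of the inequalities
\[
\mu\le2\Big(\sum_j\xi_j+z\Big)\qquad\text{and}\qquad\sum_j\xi_j\le2\mu+z
\]
fails with probability at most $e^{-z}$.
\end{lemma}
\begin{proof}
If $\xi\in[0,1]$ has mean $x$, convexity gives $\E e^{-\xi}\le e^{-x/2}$ and $\E e^{\xi}\le e^{2x}$. So $\exp(\mu/2-\sum\xi_j)$ and $\exp(\sum\xi_j-2\mu)$ have expectation at most $1$. Apply Markov's inequality.
\end{proof}

When a run stops early, we apply this lemma with all remaining variables set to zero.

\begin{lemma}\label{lem:scan}
Consider a scan of $p$ independent uniform draws from a nonempty set $Q$, and let $\alpha$ be the number of entries it accepts. With probability at least $1-2e^{-b}$ the following holds: if the scan completes, then it has at most $8\alpha+11b$ candidates, and its output $T$ satisfies
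\[
p\,|Q\cap V(T)|/|Q|\le2(\alpha+b).
\]
On this event, a completed call to \clear\ that accepts $\alpha$ entries has at most $10\alpha+13b$ candidates.
\end{lemma}
\begin{proof}
Let $T_j$ consist of the initial set and all candidates before entry $j$. It depends only on earlier entries. An entry in $V(T_j)$ is a candidate, because $T_j$ contains the set held at the start of its window. So entry $j$ is accepted exactly when it lies in $V(T_j)$, which has conditional probability $\pi_j=|Q\cap V(T_j)|/|Q|$. By Lemma~\ref{lem:conc}, $\sum_j\pi_j\le2(\alpha+b)$ except with probability $e^{-b}$. Since $T_j\subseteq T$, this gives the displayed bound.

For an entry beyond the first window, the conditional probability of being a candidate is at most $\pi_j$ for every $j$ in the previous window. Window lengths at most double. The conditional probabilities of being a candidate therefore sum to at most $b+2\sum_j\pi_j\le4\alpha+5b$. By Lemma~\ref{lem:conc} there are at most $8\alpha+11b$ candidates, except with a further probability $e^{-b}$. In \clear\ we have $p=|Q|$, so the extra window has at most $2(\alpha+b)$ candidates.
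\end{proof}

\begin{lemma}\label{lem:weights}
Consider a call $\reduce(w,g)$ whose input weights sum to $W$. With probability at least $1-2e^{-b}$, every weighted sample needs only one batch and, if the call completes, its final weights $w'$ satisfy $\sum_a\min\{w'(a),H\}\le e^{gt}W$.
\end{lemma}
\begin{proof}
This is trivial if $H\le1$. Otherwise a batch keeps at least $4br$ elements in expectation. By Lemma~\ref{lem:conc} with $z=br$, it keeps fewer than $b$ with probability at most $e^{-br}$. There are at most $gt\le r$ samples, and $re^{-br}\le e^{-b}$.

Let $\rho_j$ be the mass of $V(G_j)$ under the sampling distribution of iteration $j$. Each of the $b$ draws of that iteration is tested against a subset of $G_j$, so its conditional acceptance probability is at least $\rho_j$. At most $gb$ entries are accepted. By Lemma~\ref{lem:conc}, except with probability $e^{-b}$, a completed call has $b\sum_j\rho_j\le2(gb+b)\le4gb$. Iteration $j$ multiplies $\sum_a\min\{w(a),H\}$ by at most $1+B\rho_j$. The product of these factors is at most $e^{4gB}=e^{gt}$.
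\end{proof}

Let $\mathcal G$ be the event that
\begin{itemize}
\item the conclusions of Lemmas~\ref{lem:scan} and~\ref{lem:weights} hold in every call, and
\item in every phase that makes its $m$ draws, at most $2m|A|/n+b$ of them fall in $A$, for both $A=V(T)$ and $A=Q$, where $T$ and $Q$ are returned by \reduce.
\end{itemize}
Lemma~\ref{lem:scan} applies to the last scan of a phase because, conditioned on $|X|$, the entries of $X$ are independent and uniform in $Q$. There are at most $2|U|+1+3h=\O(k)$ runs. A union bound gives
\begin{equation}\label{eq:good}
\Pr[\mathcal G]\ge1-\O(ke^{-b}).
\end{equation}

\begin{lemma}\label{lem:sizes}
\begin{enumerate}
\item[(i)] A completed call to \reduce\ with $g=h$ has $E=\emptyset$. In \rasp, each element belongs to $E$ in at most $\sqrt h$ short phases.
\item[(ii)] On $\mathcal G$, every completed call to \reduce\ has $|V(T)|\le4n/\beta$ and $|P|\le3kr^4e^{gt}$.
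\end{enumerate}
\end{lemma}
\begin{proof}
Let $w$ and $w'$ be the input and final weights of a call. Every $a\in E$ satisfies
\begin{equation}\label{eq:E}
\Gamma^{2g}w(a)=B^{gt/2}w(a)\le w'(a)<H\le\Gamma^{\sqrt h}.
\end{equation}
This is impossible for $g=h$. For $g=1$ it shows that the weight $\Gamma w(a)$ passed to the next phase is below $\Gamma^{\sqrt h}$. This proves (i).

For (ii), Lemma~\ref{lem:scan} gives $gb\beta|V(T)|/n\le2(gb+b)$, which is the first bound. Next consider a short phase whose input weights sum to $W$. By \eqref{eq:E}, Lemma~\ref{lem:weights} and \eqref{eq:par}, the update at its end increases this sum by at most
\[
\Gamma\sum_{a\in E}w(a)\le\Gamma^{-1}\sum_{a\in E}\min\{w'(a),H\}\le\frac{e^tW}{\Gamma}\le\frac W{3h}.
\]
So in every call $W\le n(1+\frac1{3h})^{2h}\le3n$. Lemma~\ref{lem:weights} now gives $H|P|\le3ne^{gt}$.
\end{proof}

\subsection{Adaptive Complexity and Query Complexity}
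\begin{lemma}\label{lem:rounds}
On $\mathcal G$, \full\ uses $\O(ht)$ rounds.
\end{lemma}
\begin{proof}
A call to \reduce\ takes $\O(gt)$ rounds for its loop and $\O(\log(2+g\beta))=\O(t)$ rounds for its scan. Membership in $Q$ is decided for any number of elements in two rounds.

Before the main loop, there are a constant number of stages, each consisting of parallel calls. A call to \reduce\ with $g=h$ takes $\O(ht)$ rounds. So does a call to \clear, because $|Q|/b\le3hr^4e^{ht}$ by Lemma~\ref{lem:sizes}.

In a phase, $|X|\le2m|P|/n+b=\O(br^4e^t)$, so the last scan takes $\O(t)$ rounds. Each of the at most $3h$ phases thus takes $\O(t)$ rounds.
\end{proof}

\begin{lemma}\label{lem:queries}
On $\mathcal G$, \full\ makes $\O(n)$ queries.
\end{lemma}
\begin{proof}
Computing $u_0$ takes $\O(n)$ queries. We count the others using \eqref{eq:par} and Lemma~\ref{lem:sizes}.

\emph{Calls to \reduce.} An iteration of the loop costs $\O(br^2H)=\O(n/r^2)$ queries. There are at most $(|U|+4)ht=\O(r^2)$ iterations over all runs. The scans inside \reduce\ cost $\O((|U|+4)hb\beta)=\O(k\beta^2)=\O(n)$ in total.

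\emph{Listing and clearing $Q$.} A set $Q$ is listed twice. Each time, finding $V(T)$ takes $\O(n)$ queries. Weights are needed only if $H>1$, and they then cost at most $r|V(T)|\le4n$. The $|U|+1$ calls to \clear\ cost $\O(|U|n/\beta)=\O(n)$ in total.

\emph{The rest of a phase.} Testing the $m$ draws against $T$ and scanning $X$ cost $\O(m)$. If $H>1$, at most $8m/r+b$ draws have their weights evaluated, which costs at most $8m+br=\O(m)$. The total over all phases is $\O(hm)=\O(n)$.
\end{proof}

\subsection{The Approximation}
Fix an optimal solution $O$ with exactly $k$ elements, and fix an order on it. For $o\in O$ let $O_{<o}$ be the set of earlier elements, and define
\[
\omega_o(A)=f_{A\cup O_{<o}}(o).
\]
Then $\omega_o(A)\le f_A(o)$, and $\omega_o(A)$ does not increase as $A$ grows. By telescoping, for all sets $A$ and $G$,
\begin{align}
\sum_{o\in O}\omega_o(A)&=f_A(O)\ge\OPT-f(A),\label{eq:sum}\\
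\sum_{o\in O}\big(\omega_o(A)-\omega_o(A\cup G)\big)&=f_A(G)-f_{A\cup O}(G)\le f_A(G).\label{eq:drop}
\end{align}
Every term on the left of \eqref{eq:drop} is nonnegative.

\subsubsection{Elements that fail many tests}
We first record the effect of a sweep on a set $T\supseteq S$. An accepted entry contributes at least as much to $S$ as to $T$. Any other entry contributes less than $\tau$ to $T$. Hence
\begin{equation}\label{eq:sweep}
\text{each swept entry preserves $T\supseteq S$ and increases $f(T)-f(S)$ by at most $\tau$.}
\end{equation}

\begin{lemma}\label{lem:average}
Suppose a call to \reduce\ completes, and $A$ contains the list $S$ at the end of the call. Then
\[
\sum_{o\in O\setminus(P\cup E)}(\omega_o(A)-\tau)_+\le2b\tau .
\]
\end{lemma}
\begin{proof}
If $H\le1$ the sum is empty. Otherwise, \eqref{eq:sweep} gives $f_S(G_j)\le b\tau$ at the end of iteration $j$, so $f_A(G_j)\le b\tau$ by submodularity. If $o\notin V(G_j)$ then $\omega_o(A\cup G_j)<\tau$. Thus \eqref{eq:drop} gives
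\[
\sum_{o\in O\setminus V(G_j)}(\omega_o(A)-\tau)_+\le b\tau .
\]
Average this over $j$. Every $o\notin P\cup E$ appears in at least half of the sums.
\end{proof}

\subsubsection{Estimating $\OPT$ and the initial solution}
\begin{lemma}\label{lem:estimate}
The output $v$ of \estimate\ is well defined and at least $\OPT$. On $\mathcal G$ we have $v\le23\,\OPT$, and hence $kM\le460\,\OPT$.
\end{lemma}
\begin{proof}
Add the elements of $N$ in any order. The $k$ largest increments sum to at least $kf(N)/n$, and by submodularity the corresponding elements have at least this value together. So $u_0\le\OPT$. Also $\OPT\le\min\{k\max_af(a),f(N)\}\le u_0\min\{k,n/k\}$. Thus $U$ contains a value in $(\OPT,2\OPT]$. A full run with threshold $u/k$ produces a feasible set of value at least $u$. Hence $u_1$ and $u_2$ exist, and $u^*=\max\{u_1,u_2\}\le2\OPT$.

Let $A=T\cup T'$, and let $P$ be the pool of the call selected by $u_1$. An element of $P\setminus Q$ contributes less than $u_1/k$ to $T$. An element of $Q$ contributes less than $u_2/k$ to $T'$. Since $E=\emptyset$, Lemma~\ref{lem:average} covers all of $O\setminus P$. By \eqref{eq:sum},
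\[
\OPT\le f(A)+u^*+2bu_1/k\le v .
\]
On $\mathcal G$, Lemma~\ref{lem:scan} gives $|T|\le8k+11b$ and $|T'|\le10k+13b$. So $|A|\le19k$, and $f(A)\le19\,\OPT$ by subadditivity.
\end{proof}

\begin{lemma}\label{lem:initial}
The run that computes $S_0$ is short, and $\sum_{o\in O}(\omega_o(S_0)-M)_+\le2bM$. On $\mathcal G$ we have $|S_0|\le k$ and
\[
\OPT-f(S_0)\le\big((1-1/k)^{|S_0|}+24b/k\big)\OPT .
\]
\end{lemma}
\begin{proof}
Suppose the run accepts $\alpha\le k$ elements. They form a feasible set of value at least $\alpha M\ge20\alpha\OPT/k$. So $\alpha\le k/20$ and the run is short. After \clear, every element of $P$ contributes less than $M$ to $S_0$. Since $E=\emptyset$, Lemma~\ref{lem:average} with $A=S_0$ gives the first inequality.

The set $S_0$ consists of the elements accepted in the loop of \reduce, the candidates of its scan, and the candidates of \clear. On $\mathcal G$, Lemma~\ref{lem:scan} gives $|S_0|\le10\alpha+24b\le k$. Therefore $f(S_0)\ge20\alpha\OPT/k\ge(|S_0|-24b)\OPT/k$. Finally, $1-|S_0|/k\le(1-1/k)^{|S_0|}$.
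\end{proof}

\subsubsection{Paying for the deficits}
The next lemma is the source of the square root in the round bound.

\begin{lemma}\label{lem:square}
Let $s_1,\dots,s_p\ge0$ satisfy $s_1=0$ and $s_{i+1}\le s_i+\Delta$. For every $J\subseteq\{1,\dots,p\}$,
\[
\sum_{i=1}^ps_i\le2\sum_{i\notin J}s_i+2|J|^2\Delta .
\]
\end{lemma}
\begin{proof}
Put $q=|J|$, and set $s_i=0$ for $i\le0$. Assign to each $i\in J$ in turn an unused index $i'\notin J$ with $i-2q\le i'<i$. This is possible because, of these $2q$ indices, fewer than $q$ are in $J$ and fewer than $q$ have been used. Then $s_i\le s_{i'}+2q\Delta$. Summing over $J$ gives $\sum_{i\in J}s_i\le\sum_{i\notin J}s_i+2q^2\Delta$.
\end{proof}

\begin{lemma}\label{lem:deficit}
Outside an event of probability at most $e^{-b}$, the event $\mathcal G$ implies
\[
\frac{2b}k\sum_{i\in I}D_i\le\frac\sigma3+533\,bM .
\]
\end{lemma}
\begin{proof}
\emph{The surplus.} Reveal the $m$ uniform draws of each phase one at a time. For a draw $a$, let $A$ consist of the set $T$ returned by \reduce\ and all candidates among the earlier draws of these $m$. Window lengths are fixed in advance, so $A$ is determined by the past. Define
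\[
\xi=\mathbf 1[a\in Q]\cdot\min\{M,(f_A(a)-\tau)_+\},
\]
with $\xi=0$ if the run has already stopped. If $\xi>0$, then $a$ is accepted with surplus at least $\xi$. So these variables sum to at most $\sigma$. Let $\mu_i$ be the sum of their conditional means in phase $i$, and let $\mu=\sum_i\mu_i$. Lemma~\ref{lem:conc}, applied to $\xi/M$ over all phases, shows that except with probability $e^{-b}$,
\begin{equation}\label{eq:mu}
\mu\le2\sigma+2bM .
\end{equation}
Assume \eqref{eq:mu} and $\mathcal G$ from now on.

\emph{One short phase.} For $i\in I$, let $P_i,Q_i,E_i$ be the sets of its call to \reduce, and let $T_i$ be the set $T$ at the end of the phase. Define
\[
\bar\omega_o(A)=\min\{\omega_o(A),M\}\qquad\text{and}\qquad s_{o,i}=(\bar\omega_o(S_i)-\tau_i)_+ .
\]
By \eqref{eq:sum}, $S_0\subseteq S_i$ and Lemma~\ref{lem:initial},
\begin{equation}\label{eq:D}
D_i\le\sum_{o\in O}(\omega_o(S_i)-\tau_i)_+\le\sum_{o\in O}s_{o,i}+2bM .
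\end{equation}
The phase is short, so all $m$ draws are processed, each with $A\subseteq T_i$. Also, $\omega_o(T_i)<\tau_i$ for $o\in P_i\setminus Q_i$. Hence
\[
\mu_i\ge\frac mn\sum_{o\in O\cap P_i}(\bar\omega_o(T_i)-\tau_i)_+ .
\]
The two scans of the phase accept fewer than $b$ entries together, so by Lemma~\ref{lem:scan} they have at most $30b$ candidates. By \eqref{eq:sweep}, $f_{S_i}(T_i)\le30bM$. Moreover
\[
s_{o,i}\le(\bar\omega_o(T_i)-\tau_i)_++\omega_o(S_i)-\omega_o(T_i).
\]
Summing and using \eqref{eq:drop} gives $\sum_{o\in O\cap P_i}s_{o,i}\le\frac nm\mu_i+30bM$. Adding Lemma~\ref{lem:average} with $A=S_i$, we get
\begin{equation}\label{eq:notE}
\sum_{o\in O\setminus E_i}s_{o,i}\le\frac nm\mu_i+32bM .
\end{equation}

\emph{All short phases.} Fix $o\in O$ and consider the sequence $(s_{o,i})_{i\in I}$. The first short phase has threshold $M$, so the sequence starts at $0$. From one short phase to the next, the threshold falls by at most $\Delta=M/h$ and $\bar\omega_o(S_i)$ does not increase. By Lemma~\ref{lem:sizes}, $o\in E_i$ for at most $\sqrt h$ indices $i\in I$. Lemma~\ref{lem:square} therefore gives
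\[
\sum_{i\in I}s_{o,i}\le2\sum_{i\in I:\,o\notin E_i}s_{o,i}+2M .
\]
Sum over $o$, and use \eqref{eq:D}, \eqref{eq:notE} and $|I|b\le2hb\le4k$:
\[
\sum_{i\in I}D_i\le\frac{2n}m\mu+66|I|bM+2kM\le\frac{2n}m\mu+266\,kM .
\]
Since $m\ge24bn/k$, we obtain $\frac{2b}k\sum_{i\in I}D_i\le\mu/6+532bM$. The lemma follows from \eqref{eq:mu}.
\end{proof}

\subsubsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $C$ large enough we have $1\le b\le k/100$, $b=\Theta(\varepsilon k)$ and $h=\Theta(1/\varepsilon)$. By \eqref{eq:good} and $k\le hb$, the event $\mathcal G$ and the inequality of Lemma~\ref{lem:deficit} both hold except with probability
\[
\O(hbe^{-b})=\O(\varepsilon^{-1}e^{-b/2}),
\]
which is at most $\delta$ for $C$ large enough. When both hold, the algorithm does not give up. Lemmas~\ref{lem:walk}, \ref{lem:initial} and~\ref{lem:deficit}, with $k\Delta=kM/h\le bM$, then give
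\[
\OPT-f(S)\le\Big(1-\frac1k\Big)^k\OPT+\frac{25b}k\OPT+534\,bM+\frac\sigma3-\frac\sigma e .
\]
By Lemma~\ref{lem:estimate}, the right side is at most
\[
\Big(\frac1e+(25+534\cdot460)\frac bk\Big)\OPT\le\Big(\frac1e+\varepsilon\Big)\OPT .
\]
The cutoffs ensure that every execution uses $\O(n)$ queries and $\O(ht)$ rounds. With $x=L/\sqrt h=\Theta(\sqrt\varepsilon L)$, the definition of $t$ gives $t=\O(\log h+x/\log(2+x))$. Multiplying by $h=\Theta(1/\varepsilon)$ gives the stated round bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
If Theorem~\ref{thm:main} applies with accuracy $\varepsilon/2$ and failure probability $\varepsilon/2$, we use it. Otherwise $k=\O(\varepsilon^{-1}\log(2/\varepsilon))$, so we may spend $\O(k)$ rounds. If $k$ is below a sufficiently large constant, greedy uses $k$ rounds and $\O(n)$ queries.

In the remaining case, call \estimate\ with $b=\lfloor k/100\rfloor$ and with its cutoffs. Here $h=\O(1)$, so the call takes $\O(n)$ queries and $\O(L/\log(2+L))$ rounds. By \eqref{eq:good} and Lemma~\ref{lem:estimate}, with probability at least $1-1/(10k)$ it returns a value $v$ with $\OPT\le v\le23\,\OPT$. Now execute the vanilla walk with $M=v/k$ and $\Delta=M/(460k)$. By Lemma~\ref{lem:phases} it has $\O(k)$ phases, each with one round and $\O(n/k)$ queries. When the estimate is correct, $k\Delta\le\OPT/(20k)$. By Lemma~\ref{lem:vanilla},
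\[
\E[\OPT-f(S)]\le\Big(\Big(1-\frac1k\Big)^k+\frac1{20k}+\frac1{10k}\Big)\OPT\le\frac{\OPT}e ,
\]
because $(1-1/k)^k\le e^{-1-1/(2k)}\le1/e-0.18/k$ for $k\ge100$.
\end{proof}

\end{document}
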